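\documentclass[aps,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}

\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\Ex{\mathbb{E}}
\def\Pb{\mathbb{P}}

\begin{document}

\title{Secret correlations across every splitting can be exponentially hard to distill}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Multipartite bound information is usually certified by splitting the honest parties into two groups that cannot obtain a key. We show how far this test is from being complete. We give a distribution of three bits, each seen by an eavesdropper with a small probability $q$, that has key rate at least $q^5$ across every splitting. Yet the separated parties need $\exp[\Omega(q^{-1/2})]$ realizations before any two of them share a single secret bit, even with postselection, and their rate is at most $\exp[-\Omega(q^{-1/2})]$. This follows from a converse theorem for any number of weakly correlated parties whose symbols are tapped independently. We do not decide whether this rate is zero. We do prove an exactly vanishing rate for a second distribution, in which both splittings that separate two given parties are distillable, while the third one is not.
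\end{abstract}

\maketitle

In 2003, Ac\'{\i}n, Cirac and Masanes proved the existence of multipartite bound information \cite{ACM}. Their setting was Maurer's \cite{Maurer}: some honest parties and an eavesdropper receive correlated random variables, and the former try to turn theirs into a secret key by local operations and public communication (LOPC). Bound information, conjectured in Ref.~\cite{GW} by analogy with bound entanglement \cite{bound}, consists of correlations that LOPC can neither create nor distill. Its existence for two honest parties has only recently been established \cite{PGR}.

\bigskip

What made the multipartite case tractable is that the parties can be joined into two groups. If the groups cannot obtain a key, neither can two parties on opposite sides. The natural question is whether this is the whole story: if every splitting is distillable, can the separated parties distill a key, and at a comparable cost? For the family of Ref.~\cite{MA}, modeled on the states of Ref.~\cite{DC}, the splittings do decide whether a common key is distillable. For three parties facing an eavesdropper without side information, the formula of Csisz\'ar and Narayan \cite{CN} gives a rate of at least half that of the worst splitting. With side information, the single-letter converse of Gohari and Anantharam \cite{GA} never goes below this value either \cite{noteGA}.

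\bigskip

In this work we show that the separated parties can be exponentially worse off than all the splittings, already when each of three parties holds one bit. The gap affects the asymptotic rate and also the number of realizations needed for the {\sl first} secret bit. It comes from a converse that uses the separation of all the parties at once, and that applies to any weakly correlated distribution whose symbols are tapped independently. The bound is exponentially small but not zero, so it does not settle whether bound information can be distillable across {\sl all} the splittings. We also give a short example with no key at all, where this is so for the two splittings that separate a given pair. Before turning to the results, let us fix the definitions.

\bigskip

There are $N$ honest parties, called Alice, Bob and Clare when $N=3$, and an eavesdropper, Eve. They receive $n$ independent realizations of a distribution on finite alphabets. We write $X_j$ for the string of party $j$, $X=(X_1,\ldots,X_N)$, and $X(t)$ for the $N$ symbols of realization $t$. Eve's data is $E$. The parties use private randomness and any finite number of rounds of public discussion, with transcript $M$, and produce outputs $K_j$. The only property of LOPC that we need is the usual factorization
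\be
\label{rect}
 P(M,K_1,\ldots,K_N|X,E)=\prod_j f_j(M,K_j,X_j),
\ee
which is obtained by collecting the steps taken by each party. The protocol may publicly abort with any probability smaller than one. All probabilities are then conditioned on success, which just restricts $M$ and changes a normalization.

We say that parties $i$ and $j$ obtain a key of $L=\log_2D$ bits, with $D\geq2$, if $K_i,K_j\in\{1,\ldots,D\}$ and
\begin{enumerate}
\item $K_i\neq K_j$ with probability at most $1/100$.
\item The distribution of $(K_i,M,E)$ is within total variation distance $1/100$ of the one in which $K_i$ is replaced by an independent uniform variable.
\end{enumerate}
The other parties help, and the key need not be hidden from them. An upper bound on $L$ thus applies also to keys shared by more parties. Rates refer to protocols that do not abort and whose two errors vanish as $n\to\infty$. Keys are measured in bits, and mutual informations in nats. For lower bounds we use the one-way rate \cite{CK}: a party holding $U$ and one holding $U'$ can distill $I(U:U')-I(U:E)$ nats per realization.

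\bigskip

Our first example, denoted by $P_0$, is the following. Each row stands for two events, one for each value of $E$, and both have the probability shown.
\begin{center}
\begin{tabular}{|ccc|c|c|} \hline
 $\ A\ $ & $B$ & $\ C\ $ & $E$ & $\ P_0(A,B,C,E)\ $\\ \hline
 0&0&0&\ 0 or 00\ &$2/24$\\
 0&0&1&0 or 00&$1/24$\\
 0&1&0&1 or 01&$1/24$\\
 0&1&1&1 or 01&$2/24$\\
 1&0&0&1 or 10&$1/24$\\
 1&0&1&1 or 10&$2/24$\\
 1&1&0&0 or 11&$2/24$\\
 1&1&1&0 or 11&$1/24$\\ \hline
\end{tabular}
\end{center}
In words, Clare receives $A\oplus B$ flipped with probability $1/3$. Eve always learns $A\oplus B$, and half of the time she learns both bits.

Suppose that Clare joins Alice. They compute $U=A\oplus C$, which is $B$ flipped with probability $1/3$. Since $A\oplus B$ is independent of $(U,B)$, we have $I(U:E)=I(U:B)/2$. So the splitting $AC-B$ has rate at least $0.04$, and by symmetry so does $A-BC$. In particular, $P_0$ cannot be created by LOPC.

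Now let the three parties be separated. Clare's string is independent of the other two given $E$, and by (\ref{rect}) this remains true given $(E,M)$, outputs included. Eve can therefore draw a string from the distribution of Clare's string given $(E,M)$, and it has the same joint distribution with $(K_A,K_B,E,M)$ as the real one. As far as $K_A$ and $K_B$ are concerned, we may then assume that Eve knows $C$. In each realization she sets $\tilde E=E$ if she has seen both bits and $A\oplus B=C$, and $\tilde E=*$ otherwise. For $\tilde E=*$ and either value of $C$, the four values of $(A,B)$ have the same weight, $2/24$. For the other values of $\tilde E$ both bits are fixed. By (\ref{rect}), $K_A$ and $K_B$ are independent given $M$ and the strings of $C$ and $\tilde E$. Sampling from the conditional distribution of one output, Eve guesses the other as often as the two agree. For a pair that includes Clare she does the same, conditioning on $(E,M)$. This is incompatible with conditions 1 and 2.

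Hence $P_0$ has bound information, although every splitting between Alice and Bob is distillable. The argument started from the third splitting, $AB-C$, which is not distillable. To treat distributions with no such splitting we need a different tool, which is our main result.

\bigskip

{\sl Theorem.} For every $N\geq2$ and $d$ there are constants $c,C>0$ with the following property. Let the honest parties have alphabets of size at most $d$, and let one realization be distributed as
\be
\label{source}
 P(x)\propto e^{\beta H(x)}\prod_j p_j(x_j),\qquad |H|\leq1,\quad\beta>0,
\ee
with arbitrary distributions $p_j$. Let Eve see each of the $nN$ symbols with probability $q$, independently of everything else. She knows which symbols she has seen, and the honest parties do not. If an LOPC protocol on $n$ realizations gives two of the $N$ separated parties a key of $L\geq1$ bits, then
\be
\label{main}
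 L\leq C\,\beta\, n\,e^{-cq/\beta}.
\ee

Before proving it, let us see what it says about splittings. Take $N\geq3$ parties holding signs $x_j=\pm1$, with
\be
\label{parity}
 P_q(x)=\frac{1+\epsilon\,x_1\cdots x_N}{2^N},\qquad \epsilon=100\,q^{3/2},
\ee
where $0<q\leq10^{-4}$ and Eve taps as in the Theorem. This has the form (\ref{source}) with $\tanh\beta=\epsilon$, so $q/\beta\geq q^{-1/2}/200$. For fixed $N$, the rate of any pair of separated parties is at most $\exp[-\Omega(q^{-1/2})]$, and one bit requires $\exp[\Omega(q^{-1/2})]$ realizations.

However, a key appears at a polynomial cost as soon as any two parties, say Bob and Clare, join. Let Alice be any other party. The remaining ones announce their signs, and Alice multiplies hers by their product. This leaves the case $N=3$, with signs $A,B,C$. They then apply the following variant of the repeated code protocol \cite{Maurer,MW} to blocks of $\ell=\lceil1/(100q^2)\rceil$ realizations:
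\begin{enumerate}
\item Bob and Clare choose a random sign $s$ and announce $sB_tC_t$ for $t=1,\ldots,\ell$.
\item Alice multiplies each announcement by $A_t$. She obtains $A'_t=s\nu_t$, where $\nu_t=A_tB_tC_t$.
\item She privately picks $t$ at random and sets $U=A'_t$.
\end{enumerate}
The $\nu_t$ are independent, have mean $\epsilon$, and are independent of $s$ and of the signs of Bob and Clare. For a uniform sign $U$ and any variable $O$, Pinsker's inequality and the $\chi^2$ bound give
\be
\label{chi}
 \tfrac12\,\Ex\big[\Ex(U|O)^2\big]\leq I(U:O)\leq\Ex\big[\Ex(U|O)^2\big].
\ee
Thus $I(U:s)\geq\epsilon^2/2$.

Eve knows $A'_t$ on the set $T$ where she has tapped Alice. She also knows $s$ if she has tapped both $B_t$ and $C_t$ for some $t$, which has probability at most $\ell q^2$. The rest of her view tells her nothing more about $s$ and $\nu$. Let $\hat s$ and $\hat U$ be the conditional means of $s$ and $U$ given her view. Then
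\be
\label{Uhat}
 \hat U=\frac1\ell\sum_{t\in T}A'_t+\Big(1-\frac{|T|}{\ell}\Big)\epsilon\,\hat s .
\ee
The first term has mean square at most $q/\ell+q^2\epsilon^2\leq(0.11\epsilon)^2$. The $A'_t$ are independent given $s$, and each carries at most $\epsilon^2$ nats about it. So (\ref{chi}) gives $\Ex\hat s^2\leq\ell q^2+2\ell q\epsilon^2\leq0.11^2$. Eve's information on $U$ is then at most $(0.22\epsilon)^2$, and the one-way rate is at least $0.45\epsilon^2$ per block. This exceeds $q^5$ per realization.

Every splitting has a side with at least two parties, so all of them have rate at least $q^5$. Moreover, error correction and privacy amplification on $b$ blocks lose only $O(\sqrt b)$ bits at our fixed error level, with an absolute constant because $U$ is binary \cite{HR}. The first secret bit across any splitting therefore needs only $O(q^{-8})$ realizations.

\bigskip

Let us now prove the Theorem. We introduce a fictitious observer who sees a very noisy version $Y$ of the {\sl joint} symbols. This is enough to decouple the parties, and hence to find the key. Eve cannot produce $Y$. We will show, however, that a small part of her data halves the influence of $Y$ on the observer's decision. She can afford about $q/\beta$ such steps. If the key is too long, the remaining influence is so small that she does not need $Y$ at all.

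From now on $G$ denotes a standard Gaussian vector, fresh at each use, and $\Phi$ the standard normal distribution function. We use two known facts. First, if $F$ is $\lambda$-Lipschitz for the Euclidean norm, then $F(G)$ has variance at most $\lambda^2$, and \cite{BLM}
\be
\label{conc}
 \Pr\big(|F(G)-\Ex F(G)|\geq u\big)\leq2e^{-u^2/2\lambda^2}.
\ee
Second, if $\varphi$ takes values in $[\kappa,1-\kappa]$ with $\kappa>0$, then
\be
\label{smooth}
 \mu\mapsto\Phi^{-1}\big(\Ex\,\varphi(\mu+G)\big)\quad\mbox{is 1-Lipschitz}.
\ee
This is the Neyman--Pearson lemma for two shifted Gaussians \cite{smoothing}.

Represent each joint symbol by a vector of the standard basis of a space of dimension at most $d^N$, and let $e(X)$ be the concatenation of these vectors over the $n$ realizations. Define $e_j(X_j)$ in the same way from the symbols of party $j$. We set
\be
 Y=\gamma\,e(X)+\sqrt2\,G,\qquad\gamma^2=8Nd^{N+1}\beta .
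\ee
A variable $V$ is called {\sl local} if the distribution of $X$ given $V=v$ is proportional to
\be
\label{local}
 e^{\beta\sum_tH(x(t))}\prod_jg_j(x_j,v)
\ee
for some $g_j\geq0$. By (\ref{rect}), the transcript is local. A local variable remains so if we add to it an independent noisy observation of one party's string.

\bigskip

We first explain how the observer decouples one party. For a joint symbol $x$, let $h_j(x)$ be the vector whose entry $\alpha$ is the value of $H$ when $x_j$ is replaced by $\alpha$. It does not depend on $x_j$, and $e_j(x_j)\cdot h_j(x)=H(x)$. Consider the observation
\be
\label{sep}
 S_j(t)=\sqrt\beta\,\big[e_j(X_j(t))+h_j(X(t))\big]+G ,
\ee
for $t=1,\ldots,n$. In its Gaussian density, the only factor that couples $X_j$ to the other strings is $e^{-\beta\sum_tH(X(t))}$. This cancels the coupling in (\ref{local}), as in the Hubbard--Stratonovich transformation \cite{HS}. Therefore, {\sl given a local $V$ and $S_j$, the string $X_j$ is independent of the other strings}.

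The observer can produce such observations. With private noise, $Y$ can be converted into $N$ conditionally independent copies of $\gamma'e(X)+G$, where $\gamma'=\gamma/\sqrt{2N}$. Indeed, the sum of these copies is a sufficient statistic, and it has the same signal-to-noise ratio as $Y$. Let $\Lambda$ map joint symbols to vectors of norm at most $2\sqrt{\beta d}$, as the mean in (\ref{sep}) does. The matrix $R$ with columns $\Lambda(x)$ has norm at most $2\sqrt{\beta d^{N+1}}=\gamma'$. Applying $R/\gamma'$ to realization $t$ of one copy gives mean $\Lambda(X(t))$, with a noise covariance not larger than the identity. Adding the missing noise gives exactly $\Lambda(X(t))+G$. The map $\Lambda$ may depend on $t$ and on anything computed without this copy.

\bigskip

Next, we need a way of measuring how firm the observer's decisions are. A {\sl test} is a function $\varphi(y,v)\in[0,1]$, and its acceptance probability is
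\be
 p(x,v)=\Ex\,\varphi(\gamma e(x)+\sqrt2\,G,v).
\ee
A {\sl score} is a function of the form
\be
\label{score}
 \psi(x,v)=\Ex\,F_v(\gamma e(x)+G),
\ee
where every $F_v$ is 1-Lipschitz. Any test gives a score that is large when the test accepts reliably, and very negative when it rejects reliably. More precisely, for every $0<\kappa<1/2$ there is a score such that, for all $x$ and $v$,
\begin{align}
 \Phi(\psi-1)&\leq2(p+\kappa),\nonumber\\
 \Phi(-\psi-1)&\leq2(1-p+\kappa).\label{testscore}
\end{align}
To see this, let $F_v$ be the function (\ref{smooth}) built from $\kappa+(1-2\kappa)\varphi(\cdot,v)$. The variable $F=F_v(\gamma e(x)+G)$ satisfies $|\Ex\,\Phi(F)-p|\leq\kappa$. It has mean $\psi$ and variance at most one. By Cantelli's inequality, each of the events $F\geq\psi-1$ and $F\leq\psi+1$ has probability at least $1/2$, and (\ref{testscore}) follows.

\bigskip

We come to the central step. Let $V$ be local, $\psi$ a score and $m$ a positive integer. Let $W_j$ consist of $m$ fresh observations $\gamma e_j(X_j)+G$ of party $j$, and let $W=(W_1,\ldots,W_N)$. We claim that from $V$, $W$ and a {\sl single} fresh $Y$, the observer can compute a randomized estimate $\hat\psi$ with
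\be
\label{estimate}
 \Pr\big(|\hat\psi-\psi(X,V)|\geq r\big)\leq\zeta(r):=4Ne^{-mr^2/8N^2}
\ee
for all $r>0$. So the precision grows with $m$, although only the single-party observations are repeated.

The observer replaces the strings, one after the other, by simulated strings that he knows. Let
\be
 X^{(j)}=(X'_1,\ldots,X'_j,X_{j+1},\ldots,X_N),
\ee
with $X^{(0)}=X$. For $j=1,\ldots,N$ he proceeds as follows:
\begin{enumerate}
\item Using the $j$th copy extracted from $Y$, he produces the observation (\ref{sep}) for the configuration $X^{(j-1)}$. This is possible because he knows $X'_1,\ldots,X'_{j-1}$ and can include them in $\Lambda$. We call it again $S_j$.
\item With fresh randomness, he draws $X'_j$ from the distribution of $X_j$ given $(V,W_j,S_j)$.
\end{enumerate}
Finally, he outputs $\hat\psi=\psi(X^{(N)},V)$.

Assume inductively that $(X^{(j-1)},V)$ is distributed as $(X,V)$. The noises in $W_j$ and $S_j$ are independent of this pair and of each other. Thus, given $(V,W_j,S_j)$, the $j$th string of $X^{(j-1)}$ is independent of the others, and redrawing it does not change the joint distribution:
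\be
\label{same}
 (X^{(j)},V,W_j)\ \sim\ (X^{(j-1)},V,W_j).
\ee
In particular, the induction continues.

Once the other $N-1$ strings are fixed, the map $e_j(x_j)\mapsto e(x)$ extends to an isometric embedding. Apply it to the $m$ vectors of $W_j$, and fill the unused coordinates with fresh standard Gaussians. This gives $m$ conditionally independent copies of $\gamma e(X^{(j-1)})+G$. Let $\bar F$ be the average of $F_V$ over them. (It is used only in the analysis.) Its conditional mean is $\psi(X^{(j-1)},V)$, and it is $m^{-1/2}$-Lipschitz in the noise. By (\ref{conc}),
\be
 \Pr\big(|\bar F-\psi(X^{(j-1)},V)|\geq u\big)\leq2e^{-mu^2/2}.
\ee
But $\bar F$ depends only on $V$, $W_j$, the filling noise and the $N-1$ strings that $X^{(j-1)}$ and $X^{(j)}$ have in common. By (\ref{same}), the same bound holds with $X^{(j)}$ in place of $X^{(j-1)}$. Taking $u=r/2N$ and adding these $2N$ bounds proves (\ref{estimate}).

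Note that this is where the separation of all the parties matters. If Bob and Clare were together, their strings would have to be redrawn jointly. This would require observations of the pair, which Eve has only with probability $q^2$.

\bigskip

Suppose now that parties $i$ and $j$ obtain a key $K=K_i$ of $L=\log_2D$ bits. Let $K'$ be a uniform candidate for the key, independent of everything else, and call $\Pb$ the resulting probability. Let $\Pb_1$ and $\Pb_0$ be $\Pb$ conditioned on $K'=K$ and on $K'\neq K$, respectively. Both are at most $D\,\Pb$. Locality and (\ref{estimate}) always refer to $\Pb$. We say that a score $\psi$ on a local variable $V$ has {\sl margin} $r$ and {\sl error} $\alpha$ if
\be
\label{margin}
 \Pb_1\big(\psi(X,V)<r\big)\leq\alpha,\quad \Pb_0\big(\psi(X,V)>-r\big)\leq\alpha .
\ee

We start from $V_0=(M,K')$. By (\ref{rect}) and the cancellation in (\ref{sep}), $K_i$ and $K_j$ are independent given $(M,S_i)$. The observer draws $\hat K$ from the conditional distribution of $K_j$, so that $\hat K\neq K$ with probability at most $1/100$. Consider the test that accepts when $\hat K=K'$. The mean of $1-p$ under $\Pb_1$ is at most $1/100$, and the mean of $p$ under $\Pb_0$ is at most $1/[100(D-1)]$. By Markov's inequality, each exceeds five times its bound with probability at most $1/5$. Apply (\ref{testscore}) with $\kappa=1/[80(D-1)]$. Outside these exceptional events,
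\begin{align}
 \Phi(-\psi-1)&\leq1/8&&\mbox{under }\Pb_1,\nonumber\\
 \Phi(\psi-1)&\leq1/[8(D-1)]&&\mbox{under }\Pb_0 .
\end{align}
Define $z$ by $\Phi(-z)=1/[8(D-1)]$. Since $\Phi(-1.15)>1/8$, we have $z>1.15$, and the two lines give $\psi>0.15$ and $\psi\leq1-z$. The gap between them is larger than $z/4$. After adding a constant, the score has error $1/5$ and margin
\be
 r_0=z/8\geq c_0\sqrt L .
\ee
Here $c_0>0$ is an absolute constant, because $z/\sqrt{2\ln D}$ is positive and tends to one.

The margin can now be doubled. Fix $m$ so large that, for all $r\geq c_0\sqrt L$,
\be
\label{choice}
 4\sqrt{\zeta(r)}\leq\Phi(-2r-1),\qquad D\sqrt{\zeta(r)}\leq\frac{c_0}{40\,r}.
\ee
In this range $r\geq c_0$, and $\Phi(-2r-1)$, $1/D$ and $c_0/r$ are all at least $e^{-c_1r^2}$ for an absolute constant $c_1$. So $m$ can be chosen to depend only on $N$.

Let $\psi$ have margin $r\geq c_0\sqrt L$ and error $\alpha$. The variable $V'=(V,W)$ is local. Consider the test on $(Y,V')$ that accepts when $\hat\psi>0$, and call $p'$ its acceptance probability. By (\ref{estimate}), the mean under $\Pb$ of $1-p'$, restricted to the event $\psi\geq r$, is at most $\zeta=\zeta(r)$. The same holds for $p'$ restricted to $\psi\leq-r$. Markov's inequality gives
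\begin{align}
 \Pb_1\big(\psi\geq r,\ 1-p'>\sqrt\zeta\big)&\leq D\sqrt\zeta,\nonumber\\
 \Pb_0\big(\psi\leq-r,\ p'>\sqrt\zeta\big)&\leq D\sqrt\zeta .
\end{align}
Apply (\ref{testscore}) to this test with $\kappa=\sqrt\zeta$. By (\ref{choice}), the new score has margin $2r$ and error $\alpha+c_0/40r$.

We repeat this step $k=\lfloor q/m\gamma^2\rfloor$ times. The added errors form a geometric series with sum at most $1/20$. We end with a score $\psi_k$ of margin $2^kr_0$ and error $1/4$, on a variable $V_k$ made of $M$, $K'$ and $km$ Gaussian observations of each symbol.

\bigskip

It remains to return to Eve. Let a fair bit $\Theta$ select $\Pb_0$ or $\Pb_1$. We claim that
\be
\label{lessnoisy}
 I(\Theta:V_k)\leq I(\Theta:K',M,E).
\ee
This is a less-noisy comparison \cite{KM}, of the kind used for key agreement in Refs.~\cite{GA,GGK,PGR}. The observations of one symbol $x$ of party $j$ are equivalent to a single one, $w=\sqrt\eta\,e_j(x)+G$, with $\eta=km\gamma^2\leq q$. Let $O$ consist of $K'$, $M$ and the observations, Gaussian or tapped, of all the other symbols. We have $I(\Theta:w|O)=I(x:w|O)-I(x:w|\Theta,O)$, and the derivative of each term with respect to $\eta$ is half the corresponding minimum mean-square error \cite{GSV}. Hence
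\begin{align}
 \frac{d}{d\eta}I(\Theta:w|O)&=\tfrac12\,\Ex\big\|P_{x|\Theta,O,w}-P_{x|O,w}\big\|_2^2\nonumber\\
 &\leq I(\Theta:x|O,w)\leq I(\Theta:x|O),
\end{align}
by Pinsker's inequality and the Markov chain $(\Theta,O)-x-w$. So $I(\Theta:w|O)\leq q\,I(\Theta:x|O)$, which is exactly the information provided by Eve's tap on $x$. Replacing the Gaussian observations by taps, one symbol at a time, proves (\ref{lessnoisy}).

Since $\Pb=\Pb_1/D+(1-1/D)\Pb_0$, condition 2 says that the distributions of $(K',M,E)$ under $\Pb_0$ and $\Pb_1$ are within distance $2/100$. The right-hand side of (\ref{lessnoisy}) is then at most $0.02\ln2$.

On the other hand, by (\ref{score}), a score changes by at most $\gamma\sqrt{2n}$ when $X$ is replaced by a fixed configuration $x_0$. If $2^kr_0$ were larger than this, the sign of $\psi_k(x_0,V_k)$ would give $\Theta$ with error at most $1/4$. By Fano's inequality the left-hand side of (\ref{lessnoisy}) would exceed $0.13$, a contradiction. Therefore
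\be
 2^kc_0\sqrt L\leq\gamma\sqrt{2n}.
\ee
As $k>q/m\gamma^2-1$ and $\gamma^2=8Nd^{N+1}\beta$, this is (\ref{main}), and the Theorem is proven.

\bigskip

To summarize, bipartite splittings can badly overestimate the secrecy available to separated parties. For $P_0$, both splittings between Alice and Bob are distillable, and no pair has any key. For $P_q$, joining any two parties gives a key at a cost polynomial in $1/q$, while the separated parties need exponentially many realizations. Regarding a polynomially long block of realizations of $P_q$ as a single one, and taking $q$ small, we also obtain the following. For any $L$ and $n$ there is a tripartite distribution such that one realization gives $L$ secret bits across any chosen splitting, while $n$ realizations do not give one bit to any separated pair, whatever the probability of success.

\bigskip

The main question that we leave open is whether the rate of $P_q$ is exactly zero for some $q>0$. We expect so. Each doubling of the margin consumes a fresh part of Eve's data, and of order $\log n$ doublings are needed to deal with $n$ realizations. A way of reusing her data would give bound information that is distillable across every splitting. If instead the rate is always positive, the Theorem shows that the protocols achieving it must act on exponentially long blocks.

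\bigskip

Let us finally mention a parallel with entanglement theory. States that resist distillation from any prescribed number of copies have long been known \cite{ncopy}. Some of them are distillable from more copies \cite{Watrous}, while others have recently been proven to be bound entangled \cite{Faisal}. The distributions $P_q$ pose the same alternative in a classical problem with three bits.

\begin{thebibliography}{99}
\bibitem{noteGA} We refer to the bound with one auxiliary variable $J$. It is the formula of Ref.~\cite{CN} conditioned on $J$, plus a nonnegative penalty for replacing $E$ by $J$. The first term is at least half the conditional mutual information across some splitting. That information, plus the same penalty, is an upper bound on the rate of that splitting.
\end{thebibliography}

\end{document}
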